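# Size-Independent Convex Approximation of Network Flows Under Cycle Constraints Using a Small Fraction of Controllable Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study lossless networks in which each line flow is a nonlinear function of a difference of nodal variables. We assume that this function is odd and increasing and grows at most proportionally, as in the standard models of electric power, water and gas networks. The resulting cycle constraints disappear if every cycle contains an ideal flow controller. We show that any fixed fraction of controllable lines removes them up to a constant factor in capacity. For every $\epsilon>0$, every network has a set of at most an $\epsilon$ fraction of its lines whose control makes the classical network flow problem, with capacities divided by $K(\epsilon)$, an inner approximation of the physical problem. The constant does not depend on the size, the topology, the line weights or the flow law. Our general bound on it is exponential in a power of $1/\epsilon$. We give polynomial bounds for electric power networks and for networks with comparable line weights. For the standard laws, polynomial growth in $1/\epsilon$ is unavoidable.**

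## I. Introduction

We consider a commodity that is transported between suppliers and consumers over lossless lines of limited capacity. In the classical network flow problem (NFP), the operator chooses the flow on each line, and the feasible injections form a polytope. In a power, water or gas network, the flows are instead driven by phase angles or pressures. This imposes a nonlinear constraint on every cycle, and the feasible injections form a smaller set that is non-convex in general.

Zholbaryssov and Domínguez-García [1] proposed to approximate this set from the inside by lowering the capacities in the NFP. They treat networks in which each line lies in at most two fundamental cycles. They note that their construction has low accuracy on general networks, and that its accuracy is hard to evaluate. In fact, without control devices, the usable fraction of capacity can tend to zero polynomially in the network size (Section V).

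In the literature, the standard way to remove the cycle constraints is to place a phase shifter on every line outside a spanning tree [2], [3]. In a meshed network this is a large share of the lines. Leibfried et al. [4] obtain full control when the uncontrolled part is a forest or, under further conditions, a cactus, and they observe that few controllers suffice on test systems. Guarantees without controllers are expressed through projection norms [5], or through expansion and $\log n$ for the linear law [6]. For the linear law, Goranci et al. [7] recently proved that retuning all line resistances approximates the NFP within $O(\log n)$ on every $n$-node network, which is optimal for oblivious routing. We know of no earlier guarantee for general networks that uses a small fraction of controllable lines and is independent of $n$.

Our main result is such a guarantee. We control at most an $\epsilon$ fraction of the lines, and obtain an inner approximation whose accuracy depends on $\epsilon$ alone. The same lines work for every odd, continuous, increasing flow law $g$ for which $g(x)/x$ is nonincreasing on positive arguments. All nodal variables also stay in a common interval, as pressure limits require.

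The controllers play two roles. Some hold their lines at the NFP flows and thereby split the network. This alone must lose a factor of order $\log n$ (Remark 2). The others form a sparse backbone, which keeps a few nodes at a common potential and returns the flow that these nodes absorb. We use ball growing [8], the shifting technique [9], and the reduction of a graph to trees attached to a sparse core [10]. The volume argument in Lemma 1 adapts an idea of Reis and Rothvoss [11].

The results have three limitations. The controllers are ideal and act in both directions. The constants are far too large for engineering use. Finally, the controller settings are obtained from a fixed-point theorem, except for comparable line weights or the linear law.

## II. Preliminaries

In this section, we fix notation, formulate the problem with controllable lines, and check our assumption against the applications.

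### A. Graph-Theoretic Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ nodes and $\ell$ lines, so that $n\le2\ell$. Line $e$ has a weight $\gamma_e>0$, and $\Gamma=\operatorname{diag}(\gamma)$. Fix an orientation, and let $M$ be the node-to-edge incidence matrix. For a flow $f\in\mathbb R^\ell$, define
$$\|f\|:=\max_e|f_e|/\gamma_e .$$
Flows on a subgraph are extended by zero. The *volume* of a node set is the sum of the unweighted degrees $\delta_v$ of its nodes in $\mathcal G$. The total volume is $2\ell$.

### B. Network Flows with Controllable Lines

A flow law is an odd, continuous, strictly increasing function $g$ on $[-\phi,\phi]$. Throughout, we assume that
$$g(x)/x\ \text{ is nonincreasing on }(0,\phi]. \tag{1}$$
Write $\bar g:=g(\phi)$. As in [1], line $e$ has capacity $\gamma_e\bar g$. For the proofs, we extend the law by $g(x)=\bar gx/\phi$ for $|x|>\phi$. Then (1) gives
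$$g(x+x')\le g(x)+g(x'),\qquad g(x/r)\ge g(x)/r \tag{2}$$
for all $x,x'\ge0$ and $r\ge1$.

For a set $\mathcal S\subseteq\mathcal E$ of controllable lines, let $\mathcal U(\mathcal S)$ be the set of injections $u$ for which some $f$ and $\theta$ satisfy
$$u=Mf,\qquad \|f\|\le\bar g,\qquad \|\theta\|_\infty\le\phi/2, \tag{3}$$
$$f_e=\gamma_e\,g\big((M^\top\theta)_e\big),\qquad e\notin\mathcal S. \tag{4}$$
The nodal bound in (3) implies the limit $\|M^\top\theta\|_\infty\le\phi$ used in [1]. On a line in $\mathcal S$, the flow is realized by adding an offset of magnitude at most $2\phi$ to the argument of $g$.

### C. Problem Formulation

Given convex costs $F_i$, the physical problem is
$$\mathbf P0:\quad\min\sum_iF_i(u_i)\quad\text{subject to}\quad \underline u\le u\le\overline u,\quad u\in\mathcal U(\mathcal S).$$
The NFP with capacities divided by $K\ge1$ is the convex problem
$$\mathbf P1(K):\quad\min\sum_iF_i(u_i)\quad\text{subject to}\quad \underline u\le u\le\overline u,\quad u=Mf,\quad\|f\|\le\bar g/K.$$
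The set $\mathcal U(\mathcal E)$ is the classical injection polytope. We call $\mathcal S$ *$K$-accurate* if
$$\tfrac1K\,\mathcal U(\mathcal E)\subseteq\mathcal U(\mathcal S)\subseteq\mathcal U(\mathcal E). \tag{5}$$
The second inclusion always holds. Under (5), every injection feasible for P1$(K)$ is feasible for P0. The optimal cost of P0 then lies between those of P1$(1)$ and P1$(K)$, for all costs and injection bounds.

### D. Application Examples

Condition (1) holds whenever $g$ is concave on $[0,\phi]$. This covers all the laws in [1]: $g(x)=\sin x$ with $\phi\le\pi/2$ for power networks, and $g(x)=\operatorname{sgn}(x)|x|^{1/b}$ with $b\in\{1.85,2\}$ for water and gas networks. It also covers the DC law $g(x)=x$. The controllers model phase shifters, pumps and compressors.

## III. Size-Independent Approximation for General Networks

In this section, we prove the main result.

**Proposition 1.** For every $\epsilon\in(0,1)$, there is a constant $K=\exp(O(\epsilon^{-4}))$ with the following property. Every network, with arbitrary positive weights, has a set $\mathcal S$ of at most $\epsilon\ell$ lines that is $K$-accurate for every flow law satisfying (1).

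We first give a selection lemma and a sufficient condition for accuracy. We then construct a set that meets this condition.

### A. Selecting Few Generators

For vectors $a_1,\ldots,a_m$ and an index set $\mathcal J$, let $Z(\mathcal J)$ be the Minkowski sum of the segments $[-a_e,a_e]$, $e\in\mathcal J$. Let $Z$ be the sum of all $m$ segments.

**Lemma 1.** Suppose the vectors span a space of dimension at most $d$, and let $k\ge2$. Then some $\mathcal J$ satisfies
$$|\mathcal J|\le d\log_2(3k)+2m/k,\qquad Z\subseteq4k\,Z(\mathcal J).$$

*Proof.* Discard zero vectors, and let $\mu$ be Lebesgue measure on the span. For a symmetric convex body $Q$ and a vector $a$, define
$$Q^-=(Q-a)\cap(Q+a),\qquad Q^+=Q+k[-a,a].$$
Then $Q^-+[-a,a]\subseteq Q$. Each chord of $Q$ parallel to $a$ loses at most $2|a|$ in $Q^-$ and gains $2k|a|$ in $Q^+$. Hence,
$$\mu(Q^+)-\mu(Q)\ge k\big(\mu(Q)-\mu(Q^-)\big). \tag{6}$$

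Start with $Q=Z/2$ and process the vectors in turn. If $\mu(Q^-)\ge(1-1/k)\mu(Q)$, replace $Q$ by $Q^-$. Otherwise, put the index in $\mathcal J$ and replace $Q$ by $Q^+$, which at least doubles the measure by (6). By induction, the final body satisfies
$$Q+Z(\mathcal J^c)\subseteq Z/2+kZ(\mathcal J). \tag{7}$$
In particular, $Q\subseteq3k(Z/2)$, so $2^{|\mathcal J|}(1-1/k)^m\le(3k)^d$. This gives the bound on $|\mathcal J|$.

Since $0\in Q$, (7) also gives $Z\subseteq Z/2+(k+1)Z(\mathcal J)$. Comparing support functions, we obtain $Z\subseteq2(k+1)Z(\mathcal J)$. □

### B. A Sufficient Condition for Accuracy

Let $\mathcal G'=(\mathcal V,\mathcal E')$ be obtained by deleting a set $\mathcal C$ of lines. Let $\mathcal T$ be a set of *terminal* nodes that meets every component of $\mathcal G'$. For a flow $y$ on $\mathcal G'$, let $\theta[y]$ minimize
$$\sum_{e\in\mathcal E'}\gamma_e\int_0^{(M^\top\theta)_e}g(x)\,dx-y^\top M^\top\theta$$
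subject to $\theta=0$ on $\mathcal T$. This function is strictly convex and has quadratic growth, so $\theta[y]$ is unique and continuous in $y$. The flow $p[y]$ on $\mathcal G'$ with entries $\gamma_eg((M^\top\theta[y])_e)$ satisfies
$$M(y-p[y])=0\quad\text{outside }\mathcal T. \tag{8}$$

**Lemma 2.** Let $\mathcal B\subseteq\mathcal E'$, let $\alpha,\beta\ge1$, and put $\eta=\bar g/(5\alpha\beta)$. Suppose that the following hold for flows on $\mathcal G'$.

(a) If $\|y\|\le\eta$, then $g(\|\theta[y]\|_\infty)\le\alpha\eta$.

(b) If $\|z\|\le1$ and $Mz=0$ outside $\mathcal T$, then some $z'$ with $Mz'=Mz$ satisfies $|z'_e|\le\beta\gamma_e$ on $\mathcal B$, and $|z'_e|\le\gamma_e/(6\alpha)$ on $\mathcal E'\setminus\mathcal B$.

Then $\mathcal C\cup\mathcal B$ is $10\alpha\beta$-accurate.

*Proof.* Let $u=Mf^0$ with $\|f^0\|\le\eta/2$, and let $f'$ be the restriction of $f^0$ to $\mathcal E'$. Let $\mathcal X$ be the box of flows $\xi$ supported on $\mathcal E'\setminus\mathcal B$ with $\|\xi\|\le\eta/2$.

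For $\xi\in\mathcal X$, put $p=p[f'+\xi]$ and $z=f'+\xi-p$. By (a) and (2), $\|p\|\le2\alpha\eta$, so $\|z\|\le3\alpha\eta$. By (8) and (b), there are $\xi'\in\mathcal X$ and a flow $b$ supported on $\mathcal B$ such that
$$M(f'+\xi-p)=M(\xi'+b),\qquad\|b\|\le3\alpha\beta\eta. \tag{9}$$
The correspondence that maps $\xi$ to all such $\xi'$ has nonempty convex values and a closed graph. By Kakutani's theorem [12], we can take $\xi'=\xi$. Then $Mf'=M(p+b)$.

Use the flow $f^0$ on $\mathcal C$ and the flow $p+b$ on $\mathcal E'$, together with $\theta=\theta[f'+\xi]$. This flow has injection $u$, has norm at most $5\alpha\beta\eta=\bar g$, and satisfies (4). Finally, $g(\|\theta\|_\infty)\le\bar g/5\le g(\phi/2)$. □

### C. Construction of the Controllable Lines

Let $k$ be the least integer with $k\ge100$ and $k\ge324\,\epsilon^{-2}\ln^3k$. Define
$$r=\Big\lceil\frac{8\ln k}{\epsilon}\Big\rceil+1,\qquad q=\Big\lceil\frac4\epsilon\Big\rceil,\qquad\alpha=k^{2k},\qquad D=24k^3\alpha,\qquad\Lambda=D^q. \tag{10}$$
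A node set is *small* if its volume is less than $k$, and *large* otherwise.

*Step 1: separating the weights.* Sort the lines by the residue of $\lfloor\log_D\gamma_e\rfloor$ modulo $q$, and delete the least numerous residue class. This deletes at most $\epsilon\ell/4$ lines. The other lines fall into *bands* $1,2,\ldots$, numbered from heavy to light. Weights in one band differ by a factor of at most $\Lambda$. Weights in different bands differ by a factor of at least $D$.

*Step 2: removing sparse cuts.* Let $\mathcal G_i$ be the spanning subgraph formed by the surviving lines of bands $1,\ldots,i$, where $\mathcal G_0$ has no lines. We process $i=1,2,\ldots$ in order. At stage $i$, the *ball* of radius $j$ around a component of $\mathcal G_{i-1}$ consists of the nodes reachable from it in $\mathcal G_i$ using at most $j$ lines of band $i$. Let $m_i(A)$ count the surviving lines of band $i$ with both ends in $A$.

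As long as a large component of $\mathcal G_i$ contains a small ball $A$ with at most $\epsilon m_i(A)/4$ outgoing lines of band $i$, delete those lines. The ball becomes a small component and is not touched again at this stage. Hence, all stages together delete at most $\epsilon\ell/4$ lines.

At the end of stage $i$, let $A_0\subseteq A_1\subseteq\cdots$ be concentric balls in a large component. If $A_j$ is small, then $m_i(A_{j+1})>(1+\epsilon/4)m_i(A_j)$. If $A_r$ were small, we would have $m_i(A_1)\ge1$, and then
$$k>m_i(A_r)\ge(1+\epsilon/4)^{r-1}\ge k.$$
Thus, every ball of radius $r$ in a large component is large.

Let $\mathcal C$ be the set of lines deleted in Steps 1 and 2, and let $\mathcal G'$ be the remaining graph. Then $|\mathcal C|\le\epsilon\ell/2$.

*Step 3: forming atoms.* The *level* of a node is the least $i\ge0$ for which its component in $\mathcal G_i$ is large, or $\infty$ if there is no such $i$. Its *atom* is:

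- the node itself, if its level is $0$;
- its component in $\mathcal G_{i-1}$, if its level is $i$ with $1\le i<\infty$;
- its component in $\mathcal G'$, if its level is $\infty$.

The atoms partition $\mathcal V$, and the nodes of an atom share one level. Every atom is small or a single node. An atom of finite level $i$ is connected by lines of bands less than $i$, whereas all lines of $\mathcal G'$ leaving it have band at least $i$. In particular, for any atom, a heaviest line of $\mathcal G'$ leaving a nonempty proper subset of it ends in the same atom.

*Step 4: marking atoms.* For each node $v$ of finite level, start from $\{v\}$ and repeatedly add the far end of a heaviest outgoing line of $\mathcal G'$, with ties broken in a fixed order. We call this *greedy growth*. Let $I(v)$ be the first large set obtained.

Consider all sets $I(v)$, together with the stage-$i$ ball of radius $r$ around each atom of level $i$, for $1\le i<\infty$. These are at most $2n\le4\ell$ large sets. Mark each atom $P$ of finite level independently with probability $\min\{1,\operatorname{vol}(P)\ln k/k\}$. Each listed set misses the marked atoms with probability at most $1/k$. For each set that is missed, mark one atom meeting it. By taking expectations, we find a marking of at most $(2\ln k+4)\ell/k$ atoms that meets every listed set. All atoms of level $0$ are marked, since there $I(v)=\{v\}$.

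*Step 5: building a forest.* Let $P$ be an unmarked atom of finite level $i$. Its ball of radius $r$ meets a marked atom. Hence, some sequence of at most $r$ lines of band $i$ leads from $P$, through atoms of level $i$, to an atom that is marked or has lower level. Take the first line of a shortest such sequence as the *parent line* of $P$. The parent lines arrange the atoms of finite level in trees rooted at the marked atoms.

Traverse these trees from the leaves upward. Whenever an unmarked atom and its remaining descendants form a large set, mark it and discard its parent line. These large sets are disjoint, so at most $2\ell/k$ atoms are marked in this way.

Choose one terminal node in each marked atom and in each atom of infinite level. Within each atom choose a spanning tree, using bands less than its level. Together with the remaining parent lines, these trees form a spanning forest $\mathcal F$ of $\mathcal G'$. Each tree of $\mathcal F$ contains exactly one terminal, which we take as its root.

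**Lemma 3.** The forest $\mathcal F$ has the following properties.

(i) The nodes below any line of $\mathcal F$ have volume at most $k^2$.

(ii) Suppose a line of $\mathcal G'$ has band $i$ and joins different trees. Then the forest path from either end to its terminal uses only bands at most $i$, and at most $r$ of its lines have band $i$.

*Proof.* An unmarked atom together with its descendants is small, and so is an atom of infinite level. A marked atom that contains a line is small, so it has at most $k-1$ children. Its tree has volume at most $(k-1)+(k-1)^2\le k^2$. This proves (i).

In (ii), the ends lie in different atoms, which therefore have level at most $i$. Levels do not increase along the path. Its lines inside atoms have band less than $i$, and the parent line of an atom of level $j$ has band $j$. After at most $r$ parent lines, the path reaches a marked atom or a level below $i$. □

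### D. Verification of the Sufficient Condition

We first bound the nodal variables. The bound does not involve the weights, which is what allows $D$ to be chosen after $\alpha$ in (10).

**Lemma 4.** For every flow law satisfying (1) and every flow $y$ on $\mathcal G'$, we have $g(\|\theta[y]\|_\infty)\le k^{2k}\|y\|$.

*Proof.* Write $\theta=\theta[y]$, and let its maximum $\theta^*\ge0$ be attained at $v$. Let $A$ be a nonempty small set without terminals on which $\theta\ge\theta^*-x$, where $x\ge0$.

At most $k-1$ lines of $\mathcal G'$ leave $A$, and the outward drop of $\theta$ on each is at least $-x$. Let $\Delta$ be the outward drop on a heaviest one. Summing (8) over $A$ and dividing by the weight of this line gives
$$g(\Delta)\le(k-1)\|y\|+(k-2)g(x).$$
Put $x'=x+\max\{\Delta,0\}$. Then $\theta\ge\theta^*-x'$ on $A$ and at the far end of the line. By (2),
$$g(x')+\|y\|\le k\big(g(x)+\|y\|\big). \tag{11}$$

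Run greedy growth from $v$, starting with $x=0$, until it reaches a node $w$ whose atom contains a terminal. If $v$ has infinite level, then $w=v$. Otherwise, $w\in I(v)$ by Step 4, so all earlier sets are small and contain no terminal.

If $w$ is not itself a terminal, restart greedy growth from $\{w\}$, keeping the current $x$. By Step 3, the growth stays inside the small atom of $w$ until it reaches the terminal.

Each of the two phases has fewer than $k$ steps, and (11) applies at every step. At the terminal we have $\theta=0$, so the final $x$ is at least $\theta^*$. Therefore, $g(\theta^*)\le k^{2k}\|y\|$. Replacing $y$ by $-y$ bounds the minimum. □

*Proof of Proposition 1.* The number $d$ of marked atoms is at most $(2\ln k+6)\ell/k$. We use only the weaker bound
$$d\le(2\ln k+8)\ell/k\le4\ell\ln k/k. \tag{12}$$
Let $t(v)$ be the terminal in the tree of $v$. For each line $e=(v,w)$ of $\mathcal G'$ that joins different trees, define
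$$a_e=\gamma_e(\mathbf 1_{t(v)}-\mathbf 1_{t(w)}).$$
Let $\mathcal P_e$ be the path from $t(v)$ to $t(w)$ formed by $e$ and the two forest paths. Atoms of infinite level are components of $\mathcal G'$, so the vectors $a_e$ span a space of dimension at most $d$. Lemma 1 and (12) give a set $\mathcal J$ with
$$|\mathcal J|\le9\ell\ln^2k/k,\qquad Z\subseteq4kZ(\mathcal J). \tag{13}$$

For each $e\in\mathcal J$, put in $\mathcal B$ the lines of $\mathcal P_e$ that have the same band as $e$. By Lemma 3(ii) and the choice of $k$,
$$|\mathcal B|\le(2r+1)|\mathcal J|\le\frac{18\ln k}{\epsilon}\cdot\frac{9\ell\ln^2k}{k}\le\frac{\epsilon\ell}2.$$
Thus, $\mathcal S=\mathcal C\cup\mathcal B$ has at most $\epsilon\ell$ lines, and it does not depend on $g$.

We now check condition (b) of Lemma 2. Let $\|z\|\le1$ and $Mz=0$ outside $\mathcal T$. Summing $Mz$ over each tree and using (13), we obtain
$$Mz=\sum_e\frac{z_e}{\gamma_e}a_e=\sum_{e\in\mathcal J}\zeta_ea_e,\qquad|\zeta_e|\le4k.$$
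Form $z'$ by sending $\zeta_e\gamma_e$ along $\mathcal P_e$ for every $e\in\mathcal J$. Then $Mz'=Mz$, and $|z'_e|\le4k\gamma_e$ on $\mathcal J$.

By Lemma 3, a forest line $e'$ lies on at most $k^2$ of these paths, and each corresponding $e$ is in the same band as $e'$ or in a lighter band. Hence, $|z'_{e'}|\le4k^3\Lambda\gamma_{e'}$. If $e'\notin\mathcal B$, all these lines $e$ are in strictly lighter bands, and so
$$|z'_{e'}|\le\frac{4k^3}{D}\gamma_{e'}=\frac{\gamma_{e'}}{6\alpha}.$$
No other line carries flow. Condition (b) therefore holds with $\beta=4k^3\Lambda$, and condition (a) follows from Lemma 4.

By Lemma 2, $\mathcal S$ is $K$-accurate with $K=40k^3\alpha D^q$. Since $k=O(\epsilon^{-2}\ln^3(2/\epsilon))$, we have $\ln K=O(qk\ln k)=O(\epsilon^{-4})$. □

*Remark 1.* For fixed $\epsilon$, such a set $\mathcal S$ can be found with polynomially many arithmetic operations. Step 4 is derandomized by conditional expectations, and Lemma 1 is replaced by the following case of the dual-set sparsification lemma [13], which extends [14]. Given $m$ vectors with $\sum_ev_ev_e^\top=I_{d'}$ and an integer $s$ with $d'<s\le m$, a deterministic polynomial algorithm finds weights $0\le w_e\le(1+\sqrt{m/s})^2$, at most $s$ of them nonzero, such that
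$$\sum_ew_ev_ev_e^\top\succeq(1-\sqrt{d'/s})^2I_{d'}.$$
Contract the trees of $\mathcal F$ in $\mathcal G'$, and apply this result to the rank-one terms of the weighted Laplacian, normalized on its range. Take $s=\lceil16\ell\ln k/k\rceil$, and select all lines between trees if there are at most $s$. The selected lines carry at least a fraction $s/(16\ell)\ge1/k$ of the weight of every cut. The max-flow min-cut theorem then gives the inclusion in (13). The size bound in (13) also holds, because lines between trees exist only if $\ell\ge k/2$. ■

## IV. Polynomial Bounds on the Capacity Reduction

Here, we reduce $K$ to a polynomial in $1/\epsilon$ for two classes of networks.

### A. Networks with Comparable Line Weights

**Proposition 2.** Let $\epsilon\in(0,1)$, let $g$ satisfy (1), and suppose that any two weights differ by a factor of at most $\Lambda$. Then some set of at most $\epsilon\ell$ lines, which may depend on $g$, is $K$-accurate with $K=O(\Lambda^2\epsilon^{-13})$. Given a feasible flow of P1$(K)$, the controller settings are obtained from one convex minimization and one classical flow problem.

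*Proof.* Scale the weights into $[1,\Lambda]$. Keep $k$ and $r$ from Section III-C, treat all lines as one band, and carry out Steps 2–5. Atoms of finite level are now single nodes. In large components, forest paths to terminals have at most $r$ lines, and fewer than $k$ nodes lie below any forest line.

Set $\alpha=\Lambda r^2k^2$, $\beta=4k^3\Lambda$ and $\eta=\bar g/(5\alpha\beta)$, and define $\tau$ by $g(\tau)=\alpha\eta$. Let $w$ be the potential on $\mathcal G'$ that vanishes at the terminals and produces the injection $\eta\Lambda\delta_v$ at every other node $v$. It exists by the minimization in Section III-B.

We use the following comparison principle. If $\theta\le\theta'$ at the terminals, and the injection of $\theta$ is at most that of $\theta'$ elsewhere, then $\theta\le\theta'$ everywhere. Indeed, if $\theta-\theta'$ had a positive maximum, summing the injections over the set where it is attained would contradict the strict monotonicity of $g$. In particular, $w\ge0$.

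The flow of $w$ runs downhill, so no line in a small component carries more than the total supply there, which is at most $\eta\Lambda k$. By (2), $g(w_v)\le\eta\Lambda k^2$ on such a component, and hence $w_v\le\tau$.

For the large components, put $\hat w=\min\{w,\tau\}$. Multiplying the balance equations by $\hat w$ gives
$$\sum_{e\in\mathcal E'}g\big(|(M^\top\hat w)_e|\big)\,|(M^\top\hat w)_e|\le2\eta\Lambda\ell\tau. \tag{14}$$
If $w_v>\tau$, then the forest path of $v$ has a line on which $\hat w$ changes by at least $\tau/r$. By (2), this line contributes at least $\tau g(\tau)/r^2$ to (14). Hence, there are at most $2\ell/k^2$ such lines, and at most $2\ell/k$ such nodes.

Make these nodes terminals and discard their parent lines. Lemma 3 and (12) remain valid. If $\|y\|\le\eta$, then $|(My)_v|\le\eta\Lambda\delta_v$. By comparison, $|\theta[y]|\le w\le\tau$ at every remaining non-terminal. This is condition (a) of Lemma 2.

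Construct $\mathcal B$ as in the proof of Proposition 1. With a single band, $z'$ is supported on $\mathcal B$, so (b) holds. We obtain $K=40\Lambda^2r^2k^5=O(\Lambda^2\epsilon^{-13})$. Moreover, (9) is solvable with $\xi=\xi'=0$, so it suffices to compute $p[f']$ and then $b$. □

### B. Electric Power Networks

For the DC and sine laws, no restriction on the weights is needed. In this subsection, $\theta[y]$ and $p[y]$ refer to the law $g(x)=x$ on the whole graph. We choose random terminals to shorten random walks, as in [15].

**Lemma 5.** Let $\nu\in(0,1)$ and $\rho=(2/\nu)\ln(2/\nu)$. There is a nonempty terminal set with $|\mathcal T|-1\le4\nu\ell$ such that $\|\theta[y]\|_\infty\le\rho\|y\|$ for all $y$.

*Proof.* Consider the random walk with transition probabilities proportional to $\gamma$. Let $N_{\mathcal T}(v)$ be the expected number of distinct non-terminals that the walk from $v$ visits before reaching $\mathcal T$.

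Put each node in $\mathcal T$ independently with probability $\nu$. Along a fixed trajectory, at least $j$ non-terminals are visited in this way with probability at most $e^{-\nu j}$. By Jensen's inequality, $\mathbb E\,e^{\nu N_{\mathcal T}(v)/2}\le2$, so $N_{\mathcal T}(v)>\rho$ with probability at most $\nu$. Add all such nodes to $\mathcal T$, which can only decrease $N_{\mathcal T}$. For some outcome, we then have $|\mathcal T|\le2\nu n\le4\nu\ell$ and $N_{\mathcal T}\le\rho$. If $\mathcal T$ is empty, add one node.

Let $G_v$ be the potential of the unit current $i^v$ from a non-terminal $v$ to the grounded terminals. The walk from $v$ visits a non-terminal $x$ before $\mathcal T$ with probability $\pi_x=G_v(x)/G_x(x)$. The function $G_v-\pi_xG_x$ vanishes on $\mathcal T\cup\{x\}$, and it is nonnegative by comparison. Thus, on every line at $x$, the outward current of $i^v$ is at most $\pi_x$ times that of $i^x$.

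The outward currents of $i^x$ at $x$ are nonnegative and sum to one, and no current leaves a terminal. Hence,
$$\sum_e|i^v_e|\le\sum_{x\notin\mathcal T}\pi_x=N_{\mathcal T}(v)\le\rho.$$
The result follows from the reciprocity identity $\theta[y]_v=\sum_ei^v_ey_e/\gamma_e$. □

**Proposition 3.** Let $\epsilon\in(0,1)$. Every network, with arbitrary positive weights, has a set of at most $\epsilon\ell$ lines that is $O(\epsilon^{-2}\ln^2(2/\epsilon))$-accurate for $g(x)=x$, and $O(\epsilon^{-3}\ln^3(2/\epsilon))$-accurate for $g(x)=\sin x$ with $\phi\le\pi/2$.

*Proof.* Take $k=\lceil4/\epsilon\rceil$ and $\nu=\epsilon/(8\log_2(3k))$, and choose $\mathcal T$ by Lemma 5. The linear map $\Psi y=M(y-p[y])$ takes values in the zero-sum vectors supported on $\mathcal T$. Applying Lemma 1 to $a_e=\gamma_e\Psi\mathbf 1_e$ gives a set $\mathcal S$ of at most $\epsilon\ell$ lines.

For each $y$, there is then a flow $z$ supported on $\mathcal S$ with $\Psi z=\Psi y$ and $\|z\|\le4k\|y\|$. Put $R=20k\rho=O(\epsilon^{-2}\ln^2(2/\epsilon))$. With $\theta'=\theta[y-z]$, we have
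$$My=M(\Gamma M^\top\theta'+z),\qquad\|\theta'\|_\infty\le\tfrac R4\|y\|,\qquad\|z\|\le\tfrac R4\|y\|. \tag{15}$$
For the DC law, (15) shows that $\mathcal S$ is $R$-accurate.

For the sine law, let $\eta=R^{-3/2}\sin\phi$ and $\|f^0\|\le\eta$. Given $\theta$ with $\|\theta\|_\infty\le R\eta/2$, define
$$y=f^0+\Gamma\big(M^\top\theta-\sin(M^\top\theta)\big).$$
Then $\|y\|\le\eta+(R\eta)^3/6\le2\eta$. Hence, the equation in (15) has a solution with $z$ supported on $\mathcal S$ and $\|\theta'\|_\infty,\|z\|\le R\eta/2$. The correspondence from $\theta$ to all such $\theta'$ has convex values and a closed graph.

At a Kakutani fixed point, $Mf^0=M(\Gamma\sin(M^\top\theta)+z)$. This flow has norm at most $3R\eta/2\le\sin\phi$, and $\|\theta\|_\infty\le\phi/2$. Thus, $\mathcal S$ is $R^{3/2}$-accurate. □

## V. Limits on the Approximation Accuracy

In this section, we show that size-independent accuracy requires a positive fraction of controllable lines. The bounds use only the line limits, so they remain valid without the nodal bound in (3).

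**Proposition 4.** Let $j\ge2$ be an integer.

(i) If $j^2+1<1/\epsilon$, there are arbitrarily large networks of identical lines in which every $K$-accurate set of at most $\epsilon\ell$ lines satisfies
$$1/K\le g(\phi/j)/\bar g+1/j.$$

(ii) If $j+1<1/\epsilon$, there are arbitrarily large weighted networks in which every such set satisfies the same inequality.

*Proof.* Join two nodes by one line and by $j$ internally disjoint paths of $j$ lines each, all of weight one. Glue any number of copies of this graph at a common node. Fewer lines are controlled than there are copies, so some copy has no controller.

The NFP with capacities divided by $K$ can transfer $j\bar g/K$ between the two nodes of this copy. Physically, their potential difference is at most $\phi$, and it divides equally along each path. The transfer is therefore at most $jg(\phi/j)+\bar g$, which proves (i). For (ii), replace the $j$ paths by one path of $j$ lines of weight $j$. □

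Thus, the worst-case $K$ tends to infinity as $\epsilon\to0$, for every flow law. It is $\Omega(1/\epsilon)$ for the DC and sine laws, and $\Omega(\epsilon^{-1/2})$ for the gas law. A single uncontrolled copy gives the polynomial loss in network size mentioned in Section I.

*Remark 2.* The controllers must be allowed to depart from the flows of the NFP. Consider the DC law on a 4-regular graph with unit weights and girth $\Omega(\log n)$, which exists by [16]. Suppose at most $\ell/4$ lines are controlled, and that they are held at the given NFP flows.

At least $3n/2$ lines are uncontrolled. Their effective resistances in the uncontrolled graph sum to less than $n$, so some line $e$ has effective resistance at most $2/3$. The unit current $i$ between its ends sends at least $1/3$ along other paths, and hence $\|i\|_1=\Omega(\log n)$. For the NFP flow $(\phi/K)\operatorname{sgn}(i)$, reciprocity gives the drop $\phi\|i\|_1/K$ on $e$. Therefore, this mode of operation requires $K=\Omega(\log n)$. ■

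## VI. Concluding Remarks

We showed that ideal controllers on any fixed fraction of the lines, suitably placed, make the classical NFP with uniformly lowered capacities an inner approximation of the problem with cycle constraints. The capacity factor depends only on that fraction, for all networks and all flow laws satisfying (1). It is polynomial for lossless power networks and for networks with comparable weights. It remains open whether a polynomial bound holds for water and gas networks with arbitrary weights. For the DC law, our bounds place the optimal exponent of $1/\epsilon$ between one and two.

## References

[1] M. Zholbaryssov and A. D. Domínguez-García, "Convex relaxations of the network flow problem under cycle constraints," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, 2020.

[2] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification—Part II," *IEEE Trans. Power Syst.*, vol. 28, no. 3, 2013.

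[3] S. Sojoudi and J. Lavaei, "Physics of power networks makes hard optimization problems easy to solve," in *Proc. IEEE PES General Meeting*, 2012.

[4] T. Leibfried et al., "Operating power grids with few flow control buses," in *Proc. ACM e-Energy*, 2015.

[5] S. Jafarpour and F. Bullo, "Synchronization of Kuramoto oscillators via cutset projections," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

[6] C. Florescu, R. Kyng, M. Probst Gutenberg, and S. Sachdeva, "Optimal electrical oblivious routing on expanders," arXiv:2406.07252, 2024.

[7] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, "Single electrical routing is an optimal oblivious routing," arXiv:2612.36280, 2026.

[8] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, no. 4, 1985.

[9] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, no. 1, 1994.

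[10] A. Mądry, "Fast approximation algorithms for cut-based problems in undirected graphs," in *Proc. IEEE FOCS*, 2010.

[11] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," preprint, 2026. Cited from memory for the idea only; no result of it is used.

[12] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, no. 3, 1941.

[13] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," *SIAM J. Comput.*, vol. 43, no. 2, 2014.

[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[15] D. Durfee, Y. Gao, G. Goranci, and R. Peng, "Fully dynamic spectral vertex sparsifiers and applications," in *Proc. ACM STOC*, 2019.

[16] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.
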